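\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the Duong--Han bounds on the expected number of
equilibria in a Gaussian two-strategy game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $E(2,d)$ be the expected number of internal equilibria of a symmetric
$d$-player two-strategy game whose payoffs are independent and have a common
normal distribution. We give a short proof that
$(2d-2)^{1/2}\le \pi E(2,d)\le(2d-2)^{2/3}$ for every $d\ge2$. This implies
both bounds of Duong and Han, with their constants and for every $d\ge 2$.
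The proof starts, as theirs does, from the Edelman--Kostlan formula. After that
it uses only the ratio of consecutive binomial coefficients and elementary
inequalities, and needs no information about the zeros of the covariance
polynomial. As a supplement, we deduce from the same identity that
$\sqrt{(d+1)/2}-1\le E(2,d)\le\sqrt{(d-1)/2}$.
\end{abstract}

\section{Introduction}

In evolutionary game theory, an internal equilibrium is a state of the
population in which all strategies are present and equally fit \cite{HS98}.
When the payoffs are not known, it is natural to draw them at random and ask how
many such states a typical game has \cite{GT10,HTG12}. Duong and Han
\cite{DH16a} approached this question through random polynomials. Their main
theorem \cite[Theorem~2]{DH16a} states that, for two strategies, $d\ge2$ players
and independent, identically distributed normal payoffs, the expected number of
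internal equilibria satisfies
\begin{equation}\label{eq:DH}
\frac{d-1}{\pi\sqrt{2d-3}}\le E(2,d)\le
\frac1\pi\sqrt{d-1}\sqrt{1+\frac\pi2\sqrt{d-1}}.
\end{equation}

The same authors later obtained an upper bound of order $\sqrt d\,\ln d$
\cite{DH16b}. Can, Duong and Pham \cite{CDP22} generalized it and proved that
$E(2,d)\sim\sqrt{d/2}$ as $d\to\infty$. In all three papers, the estimates for
finite $d$ depend on the fact that $\sum_k\binom{d-1}{k}^2t^{2k}$ has only purely
imaginary zeros, which can be derived from the theory of Legendre polynomials.

In this paper we prove a stronger form of \eqref{eq:DH} without that fact. We
write the density of equilibria as the geometric mean of two functions. The
smaller one is a derivative, and integrating it gives the lower bound. The
larger one has an explicit majorant, and the Cauchy--Schwarz inequality gives the
upper bound. No value of $d$ needs separate treatment.

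Section~\ref{sec:models} describes the model and the Edelman--Kostlan formula,
the only external result used in our proofs. Section~\ref{sec:main} contains the
proof of \eqref{eq:DH}. Section~\ref{sec:large}, which is not needed for that
proof, determines $E(2,d)$ to within an additive constant.
Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Models and Methods}\label{sec:models}

\subsection{Replicator dynamics with two strategies}

Throughout, $m=d-1\ge1$ is the number of co-players. For $i=1,2$ and
$0\le k\le m$, let $\alpha^i_k$ be the payoff of strategy $i$ when $k$ co-players
use strategy~1. We assume that the $\alpha^i_k$ are independent with a common
non-degenerate normal distribution, and put $\beta_k=\alpha^1_k-\alpha^2_k$. The
frequency $x$ of strategy~1 obeys the replicator equation
\[
\dot x=x(1-x)\sum_{k=0}^m\beta_k\binom mk x^k(1-x)^{m-k}.
\]
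Under the substitution $t=x/(1-x)$, the equilibria with $0<x<1$ become the
positive zeros of
\[
P(t)=\sum_{k=0}^m\beta_k\binom mk t^k.
\]
Their expected number is $E(2,d)$. Rescaling $P$ does not move its zeros, so we
may take the $\beta_k$ to be independent standard normal variables.

\subsection{Zeros of random polynomials}

\begin{theorem}[{\cite[Theorem~3.1]{EK95}}]\label{thm:EK}
Let $c_0,\dots,c_m>0$, and let $\beta_0,\dots,\beta_m$ be independent standard
normal variables. The expected number of zeros of $\sum_k\beta_kc_kt^k$ in an
interval $I$ is
\[
\frac1\pi\int_I\left(\frac{\partial^2}{\partial x\,\partial y}
\log\sum_{k=0}^mc_k^2x^ky^k\,\Big|_{x=y=t}\right)^{1/2}dt.
\]
\end{theorem}

\subsection{From zeros to a mean and a variance}

For $t>0$, let $K$ be a random variable that takes the value $k\in\{0,\dots,m\}$
with probability proportional to
\[
w_k=\binom mk^2t^{2k}.
\]
We write $\av{\cdot}$ for averages over $K$, and denote its mean and variance by
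\[
\mu(t)=\av K,\qquad V(t)=\av{K^2}-\mu^2.
\]
Both are rational functions of $t$ that are positive for $t>0$ and vanish at
$t=0$.

\begin{lemma}\label{lem:E}
We have $t\mu'=2V$ and
\begin{equation}\label{eq:E}
\pi E(2,d)=2\int_0^1\frac{\sqrt{V(t)}}{t}\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Since $tw_k'=2kw_k$, differentiating $\mu=\sum kw_k/\sum w_k$ gives $t\mu'=2V$.
For $c_k=\binom mk$, the mixed derivative in Theorem~\ref{thm:EK} is
$\av{K^2}/t^2-(\av K/t)^2=V/t^2$. Finally, $t^mP(1/t)$ has the same distribution
as $P(t)$, so $(0,1)$ and $(1,\infty)$ contribute equally.
\end{proof}

\section{Results}

\subsection{Bounds for every number of players}\label{sec:main}

We need three properties of the mean.

\begin{proposition}\label{prop}
For $0<t\le1$ the following hold.
\begin{enumerate}[1)]
\item $\mu(1)=m/2$.
\item $\mu(t)\le m^2t^2/u(t)$, where $u(t)=1+(2m-1)t^2$.
\item $V(t)\le\mu(t)$.
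\end{enumerate}
\end{proposition}

\begin{proof}
With $w_{m+1}=0$, the ratio of consecutive binomial coefficients gives
\begin{equation}\label{eq:rec}
(k+1)^2w_{k+1}=t^2(m-k)^2w_k,\qquad 0\le k\le m.
\end{equation}
Summing over $k$, we get $\av{K^2}=t^2\av{(m-K)^2}$, that is,
\begin{equation}\label{eq:moment}
(1-t^2)\av{K^2}=t^2m(m-2\mu).
\end{equation}
\begin{enumerate}[1)]
\item Put $t=1$ in \eqref{eq:moment}.
\item Insert $\av{K^2}\ge\av K=\mu$ in \eqref{eq:moment} and solve for $\mu$.
\item The function $h(k)=t^2(m-k)^2/(k+1)$ decreases on $[0,m]$. By
\eqref{eq:rec}, $h(k)w_k=(k+1)w_{k+1}$, so $\av{h(K)}=\mu$ and
$\av{Kh(K)}=\av{K(K-1)}$. Hence
\[
V-\mu=\av{Kh(K)}-\mu\av{h(K)}
=\big\langle(K-\mu)\big(h(K)-h(\mu)\big)\big\rangle\le0.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:models}, for every $d\ge2$,
\begin{equation}\label{eq:main}
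(2d-2)^{1/2}\le\pi E(2,d)\le(2d-2)^{2/3}.
\end{equation}
In particular, \eqref{eq:DH} holds for every $d\ge2$.
\end{theorem}

\begin{proof}
Let $s=\sqrt\mu$, which increases from $s(0)=0$ to $s(1)=\sqrt{m/2}$. By
Lemma~\ref{lem:E}, $V=tss'$ and
\[
\pi E(2,d)=2\int_0^1\sqrt{s'\cdot\frac st}\;dt.
\]
Properties 3) and 2) say that $s'\le s/t\le mu^{-1/2}$. The first inequality gives
\[
\pi E(2,d)\ge2\int_0^1s'\,dt=\sqrt{2m}.
\]
The second, with the Cauchy--Schwarz inequality, gives
\[
\pi^2E(2,d)^2\le4\int_0^1s'\,dt\int_0^1mu^{-1/2}\,dt
=(2m)^{3/2}\int_0^1u^{-1/2}\,dt.
\]
Since $tu'=2(u-1)$, the arithmetic--geometric mean inequality shows that
\begin{equation}\label{eq:laz}
\big(tu^{-1/6}\big)'=\tfrac13\big(u^{-1/6}+u^{-1/6}+u^{-7/6}\big)\ge u^{-1/2}.
\end{equation}
So the last integral is at most $u(1)^{-1/6}=(2m)^{-1/6}$, and
$\pi^2E(2,d)^2\le(2m)^{4/3}$. This proves \eqref{eq:main}.

The lower bound in \eqref{eq:DH} follows because $m/\sqrt{2m-1}\le\sqrt m$. The
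upper bound follows because, by the arithmetic--geometric mean inequality and
$27\pi^2>256$,
\[
m+\frac\pi4m^{3/2}+\frac\pi4m^{3/2}
\ge\Big(\frac{27\pi^2}{16}\,m^4\Big)^{1/3}>(2m)^{4/3}.\qedhere
\]
\end{proof}

Table~\ref{tab} illustrates the two pairs of bounds.

\begin{table}[ht]
\centering
\caption{Rounded values of the bounds. The values of $E(2,d)$ are taken from
\cite[Table~1]{DH16a}.}\label{tab}
\medskip
\begin{tabular}{llllll}
$d$ & 2 & 3 & 4 & 5 & 10\\ \hline
upper bound in \eqref{eq:DH}   & 0.510 & 0.808 & 1.063 & 1.296 & 2.282\\
upper bound from \eqref{eq:main} & 0.505 & 0.802 & 1.051 & 1.273 & 2.186\\
$E(2,d)$                       & 0.5   & 0.77  & 0.98  & 1.16  & 1.84\\
lower bound from \eqref{eq:main} & 0.450 & 0.637 & 0.780 & 0.900 & 1.350\\
lower bound in \eqref{eq:DH}   & 0.318 & 0.368 & 0.427 & 0.481 & 0.695
\end{tabular}
\end{table}

The consequences drawn in \cite{DH16a} follow at once.

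\begin{corollary}
In the same model:
\begin{enumerate}[1)]
\item As $d\to\infty$, $E(2,d)$ tends to infinity, while the probability of
having the maximal number $d-1$ of internal equilibria tends to zero.
\item The expected number of stable internal equilibria is $E(2,d)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The probability in 1) is at most $E(2,d)/(d-1)$, so 1) follows from
\eqref{eq:main}. For 2), the zeros of $P$ are almost surely simple, and the map
$\beta\mapsto-\beta$ preserves the distribution while exchanging stable and
unstable equilibria.
\end{proof}

\subsection{A refinement for many players}\label{sec:large}

Identity \eqref{eq:moment} also gives bounds that are better than
\eqref{eq:main} when $d$ is large.

\begin{theorem}\label{thm:sharp}
In the model of Section~\ref{sec:models}, for every $d\ge2$,
\[
\sqrt{\frac{d+1}2}-1\le E(2,d)\le\sqrt{\frac{d-1}2}.
\]
\end{theorem}

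\begin{proof}
Let $0<t\le1$ and $\nu=m-\mu$. Then $V\le\mu\le\nu$, and \eqref{eq:moment} reads
\begin{equation}\label{eq:sym}
V+\mu^2=t^2(V+\nu^2).
\end{equation}

For the upper bound, write $\mu=m\sin^2\theta$, where $\theta$ increases from $0$
to $\pi/4$. By \eqref{eq:sym}, $\tan^2\theta=\mu/\nu\le t$, and so
$\sin\theta\cos\theta\le\sqrt t/(1+t)$. Since $V=mt\,\theta'\sin\theta\cos\theta$,
the Cauchy--Schwarz inequality in \eqref{eq:E} gives
\[
\pi^2E(2,d)^2\le4m\int_0^1\theta'\,dt\int_0^1\frac{dt}{\sqrt t\,(1+t)}
=4m\cdot\frac\pi4\cdot\frac\pi2=\frac{\pi^2m}2.
\]

For the lower bound, we first show that
\begin{equation}\label{eq:W}
V\le W:=\frac{(\mu+1)(\nu+1)}{2(m+2)}.
\end{equation}
Take logarithms in \eqref{eq:sym} and apply $\frac t2\frac{d}{dt}$ to obtain
\[
1=\frac{tV'}2\left(\frac1{V+\mu^2}-\frac1{V+\nu^2}\right)
+2V\left(\frac\mu{V+\mu^2}+\frac\nu{V+\nu^2}\right).
\]
Where $V'\ge0$, the first term is nonnegative, and $V\le\mu\le\nu$ yields
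$1\ge2V\big(\frac1{\mu+1}+\frac1{\nu+1}\big)$, which is \eqref{eq:W}. For
arbitrary $t$, let $\tau\in(0,t]$ maximize $V$ on $[0,t]$. Then $V'(\tau)\ge0$,
and since $W$ increases on $[0,1]$, we have
$V(t)\le V(\tau)\le W(\tau)\le W(t)$.

Now write $\mu+1=(m+2)\sin^2\varphi$, where $\varphi$ increases from
$\varphi_0=\arcsin\big((m+2)^{-1/2}\big)$ to $\pi/4$. By Lemma~\ref{lem:E} and
\eqref{eq:W},
\[
\pi E(2,d)=\int_0^1\frac{\mu'}{\sqrt V}\,dt\ge\int_0^1\frac{\mu'}{\sqrt W}\,dt
=2\sqrt{2(m+2)}\Big(\frac\pi4-\varphi_0\Big).
\]
Concavity of the sine on $[0,\pi/4]$ gives
$\varphi_0\le\frac{\pi}{2\sqrt2}\sin\varphi_0$, so the right-hand side is at least
$\pi\sqrt{(m+2)/2}-\pi$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The earlier estimates for finite $d$ \cite{DH16a,DH16b,CDP22} begin with a
factorization $\sum_kw_k=\prod_{i=1}^m(t^2+r_i)$ with all $r_i>0$. Positivity of
the coefficients does not suffice for this, as $1+t^2+t^4$ shows. In
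\cite[Section~3.1]{CDP22} it is derived by identifying the sum with a transformed
Jacobi polynomial and using the location of its zeros. The factorization shows
that the density $f=\sqrt V/(\pi t)$ decreases, and the lower bound then comes
from evaluating $f(1)$ by binomial summation formulas. Proposition~\ref{prop}
replaces all of these steps.

For the upper bound, \cite{DH16a} estimates $\int_0^1f^2\,dt$ by pairing the
$r_i$ and using Vieta's formulas. That route cannot give the stated constant at
$d=3$; see the Appendix. The shorter argument of \cite[Theorem~2]{DH16b} deduces
$\pi f\le\min\{m,\sqrt m/(2t)\}$ from the factorization and concludes that
$\pi E(2,d)\le\sqrt m\,(1+\ln2+\frac12\ln m)$. This has a better order of growth
than the upper bound in \eqref{eq:DH}, but implies it only for $d\ge82$.
Theorem~\ref{thm:main} covers all $d\ge2$ at once.

Theorem~\ref{thm:sharp} recovers the asymptotic formula for $E(2,d)$ in
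\cite[Theorem~1.2]{CDP22}, which also treats more general coefficients. Since
$P(-t)$ has the same distribution as $P(t)$, it shows that $P$ has
$\sqrt{2m}+O(1)$ real zeros on average. This is the form conjectured in
\cite{EGT10}; see \cite[Eq.~(1.5)]{CDP22}.

Several of our ingredients are known. Lemma~\ref{lem:E} appears in different
notation in \cite{DH16a}, where the function $G$ is our $2\mu$, and the upper
bound there also begins with the Cauchy--Schwarz inequality, applied to $f\cdot1$.
The mean $\mu$ is the moment map, which Mathis \cite{Mat24} uses as a coordinate
for counting real zeros of Gaussian exponential sums. The law of $K$ is a
Conway--Maxwell binomial distribution, and the sums of \eqref{eq:rec} that we use
are instances of its Stein identity \cite[Section~2.2]{DG16}. The last step of
Proposition~\ref{prop} is Chebyshev's covariance inequality. The integrated form
of \eqref{eq:laz} is Lazarevi\'c's inequality $(\sinh a/a)^3\ge\cosh a$ with
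$\cosh a=\sqrt{2m}$; see \cite{Mit70}. What we add is the observation that the
chain $s'\le s/t\le mu^{-1/2}$ follows from \eqref{eq:rec} and gives both sides of
\eqref{eq:DH}.

\section{Appendix: the unweighted Cauchy--Schwarz bound}

This computation is used only for the comparison above. The upper bound in
\cite{DH16a} starts from
\[
\pi^2E(2,d)^2\le4\pi^2\int_0^1f^2\,dt
=\sum_{i=1}^m\int_0^1\frac{4r_i\,dt}{(t^2+r_i)^2}
=\sum_{i=1}^m\left(\frac2{1+r_i}
+\frac{2\operatorname{arccot}\sqrt{r_i}}{\sqrt{r_i}}\right).
\]
In the arXiv text, the factor $2$ in the last term is missing. For $d=3$ we have
$r_i=2\pm\sqrt3$, and the sum is approximately $6.72$, whereas \eqref{eq:DH}
asserts the bound $2+\pi\sqrt2\approx6.44$. Thus the first inequality already
loses too much in this case. By Theorem~\ref{thm:main}, the statement
\eqref{eq:DH} is nevertheless correct.

\end{document}
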